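# Definable Maximal Extensions of VC Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of finite VC dimension is maximal if no set can be added to it without raising the dimension. Zorn's lemma supplies maximal extensions but does not describe them. We show that a definable family of finite VC dimension on an infinite set embeds definably in a definable maximal family, with larger domain and dimension allowed, exactly when its pointwise closure lies in a definable family. In stable theories and in o-minimal expansions of the real field this is always so, and the dimension need rise only by an absolute constant.

Stable formulas are characterized as those which, after naming finitely many parameters, embed definably in a formula that is maximal in every model.

Over the reals, finitely many new points suffice if the dimension may grow by a constant factor. For an equivalence relation with infinitely many infinite classes they do not. In every sufficiently large fixed dimension, recognizing finite maximal classes is coNP-complete.

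## 0 Preface

There are two ways for a class of VC dimension $d$ to be as large as possible. It may meet Sauer's bound on every finite set, or it may have no proper extension of dimension $d$. Following Johnson [11], we call these properties S-maximality and D-maximality. The first is common in geometry. Dudley observed that every class has a D-maximal extension [6], but natural infinite examples which are not also S-maximal have been hard to find [7].

Chapter 4 of [11] offers a reason. A D-maximal class is closed in the Tychonov topology, so a model in which it is definable must realize every type of the relevant kind over itself. Johnson deduces that D-maximality is not first-order, and proposes pure-injective modules as a place to look for examples. This suggests a question:

- Apart from the topological requirement, what prevents a definable family from being part of a definable D-maximal family?

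We show that nothing does, provided the domain and the dimension may grow (Theorem 3.1.1). In particular, every semialgebraic family of VC dimension $d$ embeds in a semialgebraic family of dimension $d+O(1)$ which is D-maximal and not S-maximal. The corresponding statement holds in every infinite module, pure-injective or not.

The closest earlier work is that of Frankl, Kiselev, Kupavskii and Patkós [8]. For each $d\ge2$ they construct D-maximal classes with at most $4^{d+1}$ members on arbitrarily large domains. Being finite, these contain no infinite family. Section 2.2 adapts their random construction, and we also use their idea of duplicating points. The new step, in Section 2.3, inserts a prescribed infinite class while leaving room for only finitely many further sets.

S-maximal classes behave very differently. The stable ones lie within a bounded Hamming distance of a single set [12], and embedding a class in an S-maximal one can require an exponential increase in dimension [3].

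## 1 Introduction

### 1.1 Concept classes and locality

We identify sets with their indicator functions. We write $[X]^w$, $[X]^{<w}$ and $[X]^{\le w}$ for the subsets of $X$ of the indicated sizes. The *trace* of $f$ on $A$ is $f\cap A$, and $\mathrm{cl}(\mathcal C)$ is the closure of $\mathcal C$ in the product space $2^X$.

Let $\mathrm{VC}(\mathcal C)=d<\infty$. The class is *S-maximal* if it has $\sum_{i\le d}\binom{|A|}{i}$ traces on every finite $A$. It is *D-maximal* if $\mathrm{VC}(\mathcal C\cup\{f\})>d$ for every $f\subseteq X$ outside $\mathcal C$.

**Definition.** Let $\mathcal K\subseteq\mathcal P(W\sqcup T)$ with $T$ finite. The *section* of $\mathcal K$ at $t\subseteq T$ is $\{f\subseteq W: f\cup t\in\mathcal K\}$.

**Definition.** The *$k$-hull* $\mathcal C^{(k)}$ consists of those $f\subseteq X$ which agree, on each set of at most $k$ points, with some member of $\mathcal C$. The class is *$k$-local* if $\mathcal C^{(k)}=\mathcal C$, and *local* if this holds for some $k$.

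Locality is known in query learning as finite consistency dimension; see [4]. The $k$-hull is $k$-local and has the same traces as $\mathcal C$ on sets of size at most $k$. Hence it has the same VC dimension when $k>\mathrm{VC}(\mathcal C)$.

**Proposition 1.1.1.** *A D-maximal class of dimension $e$ is $(e+1)$-local, and so are its sections. In particular it is closed.*

*Proof.* A member of the $(e+1)$-hull contributes no new trace on any $(e+1)$-set, so it already belongs to the class. If $f$ lies in the hull of the section at $t$, then $f\cup t$ lies in the hull of the class. Finally, every hull contains the closure. ∎

### 1.2 Definable families

Structures are infinite, and definitions may use parameters. A *definable family* on a definable set $X$ has the form $\{\varphi(X,b):b\in B\}$ with $B$ definable. We write $\mathcal C_\varphi$ when $X$ and $B$ are full Cartesian powers of the model. The members of $\mathrm{cl}(\mathcal C_\varphi)$ correspond to the types of the dual formula over the model [11, Section 4.2]. A class on $X\sqcup T$, with $T$ finite, is definable if all its sections are.

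**Definition.** A family $\mathcal C$ on $X$ *embeds definably* in a family $\mathcal K$ on $X'$ if there is a definable injection $\iota:X\to X'$ with $\mathcal C\subseteq\{\iota^{-1}(g):g\in\mathcal K\}$.

### 1.3 Known results

All measures below are finitely supported probability measures.

**F1** [6]. We have $\mathrm{VC}(\mathcal C\cup\mathcal C')\le \mathrm{VC}(\mathcal C)+\mathrm{VC}(\mathcal C')+1$. The dual of a class of dimension $d$ has dimension less than $2^{d+1}$.

**F2** [10, 16]. Let a class of dimension $d$ and a measure be given. Some set of $O(d+1)$ points meets every member of measure greater than $1/4$. Also, for some $N$ depending only on $d$, there is a list of $N$ points whose frequency in each member is within $1/5$ of its measure.

**F3** [9]. If $V\subseteq2^m$ has dimension at most $d$, the subgraph of the cube induced on $V$ has an orientation with all out-degrees at most $d$.

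**F4** [15, Chapter II]. If $\varphi$ is stable, there is a formula $\theta$ with $\mathrm{cl}(\mathcal C_\varphi)\subseteq\mathcal C_\theta$ in every model. If $\varphi$ is unstable, there is a model $M$ in which $|\mathrm{cl}(\mathcal C_\varphi)|>|M|$.

**F5** [13, 5]. In an o-minimal expansion of the real field, every definable family has finite VC dimension, and its closure is a definable family.

## 2 Sections of D-maximal classes

### 2.1 The statement

Say that $h\subseteq X$ *matches* the tuple $((x_1,b_1),\dots,(x_k,b_k))\in(X\times2)^k$ if $h(x_i)=b_i$ for all $i$.

**Theorem 2.1.1.** *There is an absolute constant $n_0$ with the following property. Let $X$ be infinite, let $k\ge2$, and let $H\subseteq\mathcal P(X)$ be a nonempty $k$-local class of finite VC dimension $d$.*

1. *If $e\ge\max(n_0,\,4k+d+20)$, then $H$ is a section of a D-maximal class of dimension $e$.*
2. *Let $Z$ contain the set $\Phi$ of tuples in $(X\times2)^k$ matched by no member of $H$, and put $\hat h=(h\times[k])\sqcup Z$. If $e\ge\max(n_0,\,k+21,\,d+24)$, then the class $\{\hat h:h\in H\}$ on $(X\times[k])\sqcup Z$ is a section of a D-maximal class of dimension $e$.*

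*In both cases the D-maximal class can be chosen not to be S-maximal.*

With Proposition 1.1.1, this shows that a nonempty VC class on an infinite set is a section of a D-maximal class if and only if it is local.

### 2.2 A finite class

**Lemma 2.2.1.** *There is $n_0$ such that the following holds for $n\ge n_0$. Let $|G|=2n$ and $L\in[G]^{n+1}$. Then there is $\mathcal G\subseteq\mathcal P(G)$ such that:*

1. *$\mathrm{VC}(\mathcal G)<n$, and $\mathcal G$ contains $L$ and all its $n$-subsets;*
2. *if $\mathrm{VC}(\mathcal G\cup\{f\})<n$, then $|f|=n$ or $f=L$.*

*Proof.* As in [8], form $\mathcal G_0$ by using an independent fair coin to choose one set from each complementary pair of $n$-sets.

For $A\in[G]^n$ and $\emptyset\ne\pi\subsetneq A$, there are $N=\binom n{|\pi|}$ sets of size $n$ with trace $\pi$ on $A$. They meet pairwise, so they depend on different coins. Call $(A,\pi)$ *bad* if fewer than $N/4$ of them are chosen. By Hoeffding's inequality this has probability at most $\exp(-N/8)$.

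Give this event the weight $\exp(-N/16)$. The events involving any one coin have total weight at most
$$2\sum_{l=1}^{n-1}\binom nl^2\exp\left(-\tfrac1{16}\binom nl\right),$$
which is below $1/32$ for large $n$. The product of $1-\text{weight}$ over the events sharing a coin with $(A,\pi)$ is therefore at least $\exp(-N/16)$. So each probability is at most its weight times this product. By the Lovász local lemma [1], we may fix $\mathcal G_0$ with no bad pair.

Let $B\in[G]^{n+1}$ and $b\in B$. Take $A=(G\setminus B)\cup\{b\}$, first with $\pi=\{b\}$ and then with $\pi=G\setminus B$. We obtain:

(∗) At least $n/4$ of the $n$-subsets of $B$ lie in $\mathcal G_0$, and at least $n/4$ do not.

Call an $n$-set *exceptional* if it contains $G\setminus L$. There are $n+1$ of these, and at most two lie in any $(n+1)$-set. Obtain $\mathcal G$ from $\mathcal G_0$ by deleting the exceptional sets and adding $L$ and its $n$-subsets.

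The class $\mathcal G$ still has exactly one $n$-set from each complementary pair. If an $n$-set belongs to $\mathcal G$, no member is disjoint from it. If it does not belong, no member contains it. This proves (1).

If $A$ is not exceptional, every trace $\emptyset\ne\pi\subsetneq A$ survives the deletion:

- If $2\le|\pi|\le n-2$, it had at least $\binom n2/4>n+1$ witnesses.
- If $|\pi|=1$, its witnesses lie in one $(n+1)$-set, so at most two were deleted.
- If $|\pi|=n-1$, then $\pi\ne G\setminus L$, so at most one witness was deleted.

Thus exactly one trace on $A$ is missing. It is $\emptyset$ if $A\in\mathcal G$, and $A$ otherwise.

If $|f|<n$, then (∗) gives a nonexceptional $A\in\mathcal G$ disjoint from $f$. If $|f|>n$ and $f\ne L$, choose an $(n+1)$-set $B\subseteq f$ other than $L$. At most one $n$-subset of $B$ lies in $L$, so (∗) gives a nonexceptional $A\subseteq f$ outside $\mathcal G$. In either case $\mathcal G\cup\{f\}$ shatters $A$. ∎

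### 2.3 Systems of rules

A *rule of width $w$* on $W$ is a set $F$ of pairs $(A,\eta)$, where $A\in[W]^w$ and $\eta\subseteq A$, in which no $A$ occurs twice. The sets $A$ are its *supports*. A set $f$ *satisfies* $F$ if $f\cap A\ne\eta$ for every $(A,\eta)\in F$. We write $\mathrm{Sol}(\dots)$ for the class of sets satisfying all the listed rules.

**Definition.** A *system* on a set $W$ with $|W|\ge2$ consists of rules $F_1,\dots,F_r$, of widths $w_1,\dots,w_r$, and sets $J_1,\dots,J_s\subseteq[r]$. Its *cells* are the classes $K_a=\mathrm{Sol}(F_j:j\in J_a)$. We require:

- **(S1)** $K_1=\{\emptyset,W\}$.
- **(S2)** Each rule $F_j$ has a *reserve* $R_j$. This is either a cell or, if $w_j\ge3$, possibly the union of a cell with $K_1$. The sets of size at least $w_j$ shattered by $R_j$ are exactly the supports of $F_j$.
- **(S3)** If $(A,\eta)\in F_j$, each subset of $A$ other than $\eta$ is the trace of a set which satisfies $F_j$ and lies either in $R_j$ or in a cell $K_a$ with $j\in J_a$.

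**Proposition 2.3.1.** *Given a system, let $v<\infty$ bound all the widths and $\mathrm{VC}(\bigcup_aK_a)$. Put $u=\lceil\log_2(2s+4r)\rceil$, and let $e\ge\max(n_0,\,v+2u+6)$. Then there are a finite set $T$ and a D-maximal class $\mathcal K$ of dimension $e$ on $W\sqcup T$ such that:*

1. *every cell is a section of $\mathcal K$;*
2. *every section is a cell, a class $K_a\cap\mathrm{Sol}(F_j)$, or a subclass of $\{\emptyset,W\}$.*

Put $n=e+1$. We will enlarge each support to an $n$-set on which only the forbidden trace is missing. Any extension of dimension $e$ must then avoid that trace.

**Blocks and states.** For $j\in[r]$ and $\epsilon\in\{0,1\}$, take a *block* $Q_{j,\epsilon}$ of $n-w_j$ new points. A *state* has a cell index, a parity, and at most one *free* block. We use two kinds:

- For each $a\in[s]$ and each parity, there is a *plain* state, with no free block.
- For each $(j,\epsilon)$ and each of the one or two cells making up $R_j$, there is a state with that cell, parity $1-\epsilon$, and free block $Q_{j,\epsilon}$.

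In a state with cell $K_a$ and parity $\epsilon$, the blocks $Q_{j,\epsilon}$ with $j\in J_a$ are *on*. Blocks which are neither on nor free are *off*.

Repeat plain states until there are $2^u$ states, and identify the states with the subsets of a new $u$-set $U$. Let $Y$ be the union of $U$ and the blocks. Call $y\subseteq Y$ *legal* if it contains the blocks which are on in the state $y\cap U$ and misses those which are off. Fix the legal set $y_0$ belonging to one plain state with cell $K_1$.

**Pads.** Legality is a conjunction of conditions $\kappa$, one for each state and each point $q$ of a block not free in that state. Condition $\kappa$ forbids one trace $\eta_\kappa$ on $A_\kappa=U\cup\{q\}$. For each $\kappa$ take a *pad* $P_\kappa$ of $n-u-1$ new points, and let $P$ be the union of the pads.

**The class.** Take $G,L,\mathcal G$ from Lemma 2.2.1 and distinct points $x,p\in L$. Put
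$$G'=G\setminus\{x,p\},\qquad L'=L\setminus\{x,p\},\qquad T=Y\sqcup P\sqcup G'.$$
Let $\mathcal B$ consist of the following sets.

- **Type I.** The sets $g^*\cup y_0$ for $g\in\mathcal G$, where $g^*$ is $g$ with $x$ replaced by all of $W$ and $p$ by all of $P$.
- **Type II.** The sets $f\cup y\cup P\cup L'$, where $y$ is legal and $f$ lies in the cell of its state. If that state has a free block $Q_{j,\epsilon}$ and $Q_{j,\epsilon}\subseteq y$, we also require $f$ to satisfy $F_j$.
- **Type III.** The sets $W\cup(y_0\setminus A_\kappa)\cup\pi\cup L'$, where $\pi\subseteq A_\kappa\cup P_\kappa$ and $\pi\ne\eta_\kappa\cup P_\kappa$.

**Lemma 2.3.2.** *On $A_\kappa\cup P_\kappa$, the class $\mathcal B$ misses exactly the trace $\eta_\kappa\cup P_\kappa$. For $(A,\eta)\in F_j$, it misses exactly the trace $\eta\cup Q_{j,\epsilon}$ on $A\cup Q_{j,\epsilon}$.*

*Proof.* Sets of types I and II have legal $Y$-parts, and type III sets for conditions other than $\kappa$ miss $P_\kappa$. The first assertion now follows from the definition of type III.

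Suppose a member of $\mathcal B$ contains $Q=Q_{j,\epsilon}$. If it has type II, then $Q$ is on or free, so its $W$-part satisfies $F_j$. Otherwise it differs from $y_0$ in at most one point of $Q$. Since $|Q|\ge2$, the block is on in $y_0$, so $j\in J_1$. The $W$-part lies in $K_1$ and again satisfies $F_j$. Hence $\eta\cup Q$ is missing.

Since $R_j$ shatters $A$, the states in which $Q$ is free supply every trace not containing $Q$. The remaining traces come from (S3), using either those states or a plain state of parity $\epsilon$. ∎

**Lemma 2.3.3.** $\mathrm{VC}(\mathcal B)=e$.

*Proof.* Lemma 2.3.2 gives $\mathrm{VC}(\mathcal B)\ge e$. Suppose an $n$-set $E$ is shattered.

*Case 1: $E$ contains a point $z\in G'$.* The members disagreeing with $L'$ at $z$ have type I, and they shatter $E\setminus\{z\}$. So $E$ misses $Y$ and has at most one point in each of $W$ and $P$. Identify these points with $x$ and $p$. On $E$, type II sets agree with $L$ or $L\setminus\{x\}$, and type III sets agree with $L$ or $L\setminus\{p\}$. Thus $\mathcal G$ shatters an $n$-set, a contradiction.

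*Case 2: $E$ contains two points of a pad $P_\kappa$.* The members separating them are type III sets for $\kappa$. They shatter $E\setminus P_\kappa$, and they all agree outside $A_\kappa\cup P_\kappa$. Hence $E=A_\kappa\cup P_\kappa$, contrary to Lemma 2.3.2.

*Case 3: $E$ contains four points of a block $Q=Q_{j,\epsilon}$.* A member containing exactly two of these has type II, with $Q$ free. Such members shatter $E'=E\setminus Q$, and $|E'|\ge w_j$.

We claim that $E'\subseteq W$. If $R_j$ is a single cell, these members all agree outside $W\cup Q$, and the claim follows. Otherwise $w_j\ge3$ and there are two states to consider. A point of $E'\setminus W$ would have to distinguish them. Fixing its value to select the state with cell $K_1$ leaves at most two traces on $E'$, whereas at least four are needed.

So $R_j$ shatters $E'$. By (S2), $E'$ is a support of $F_j$, and $E=E'\cup Q$. This contradicts Lemma 2.3.2.

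*Case 4: none of the above.* All $W$-parts lie in $\bigcup_aK_a$, so $E_1=E\setminus(W\cup U)$ has size $m\ge n-v-u\ge u+7$. Type I gives at most $2$ traces on $E_1$, and type II gives at most $8\cdot2^u$. A type III trace differs from that of $y_0$ in at most one block point and one pad point, so there are at most $(m+1)^2$ of them. But
$$2+2^{u+3}+(m+1)^2<2^m,$$
so $E_1$ is not shattered. ∎

**Lemma 2.3.4.** *If $\mathrm{VC}(\mathcal B\cup\{g\})=e$ and $g\cap W\notin\{\emptyset,W\}$, then $g$ has type II.*

*Proof.* Choose $x_0\in W\setminus g$, $x_1\in W\cap g$ and any $p'\in P$. On each of the sets $G'\cup\{x_i,p'\}$, type I gives a copy of $\mathcal G$. The two traces of $g$ become subsets $f_0$ and $f_0\cup\{x\}$ of $G$, where $x\notin f_0$. By Lemma 2.2.1, each has size $n$ or equals $L$. Therefore $f_0\cup\{x\}=L$. Since $p'$ was arbitrary, $P\subseteq g$ and $g\cap G'=L'$.

The set $g$ must avoid the missing traces of Lemma 2.3.2. Consequently $g\cap Y$ is legal, and $g\cap W$ satisfies $F_j$ whenever $g$ contains a block $Q_{j,\epsilon}$. These are the conditions defining type II. ∎

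*Proof of Proposition 2.3.1.* Only finitely many sets have $W$-part $\emptyset$ or $W$. Add such sets to $\mathcal B$ for as long as the dimension remains $e$, and call the result $\mathcal K$. By Lemma 2.3.4 it is D-maximal.

If $t=y\cup P\cup L'$ with $y$ legal, Lemma 2.3.2 shows that the section at $t$ is exactly the class prescribed in type II. For a plain state this is its cell. Every other section lies in $\{\emptyset,W\}$. ∎

Note that $T$ depends only on $e$, the widths, the sets $J_a$ and the indices of the reserves. Also, an S-maximal class of dimension $e$ shatters every $e$-set, while $\mathcal K$ shatters no subset of $W$ of size greater than $v$. So $\mathcal K$ is not S-maximal when $W$ is infinite.

### 2.4 Application

We first give a uniform way to provide reserves. For $\mathcal E\subseteq[W]^w$ with $w\ge2$, let $\mathcal E^c=[W]^w\setminus\mathcal E$, and let $N(\mathcal E)$ be the rule $\{(A,A):A\in\mathcal E\}$. Write $N_{w+1}=N([W]^{w+1})$, and put
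$$\Delta(\mathcal E)=[W]^{<w}\cup\mathcal E=\mathrm{Sol}(N(\mathcal E^c),N_{w+1}).$$

To *complete* a rule $F$ whose set of supports is $\mathcal E$, add three rules and three cells:
$$N(\mathcal E),\ N(\mathcal E^c),\ N_{w+1};\qquad \Delta(\mathcal E),\ \Delta(\mathcal E^c),\ [W]^{\le w}=\mathrm{Sol}(N_{w+1}).$$
Give $F$ and $N(\mathcal E)$ the reserve $\Delta(\mathcal E)$. Give $N(\mathcal E^c)$ the reserve $\Delta(\mathcal E^c)$, and $N_{w+1}$ the reserve $[W]^{\le w}\cup\{\emptyset,W\}$. Then (S2) holds for all four rules. Rules of the form $N(\cdot)$ also satisfy (S3), because each proper subset of a support is its own witness.

We write $a\to b$ for the pair $(\{a,b\},\{a\})$. Suppose a completed rule consists of such implications, with no point occurring on both sides, and is among the rules defining $K_1$. Then it satisfies (S3), with witnesses $\emptyset$, $\{b\}$ and $W$. Given $o\in W$, we will use
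$$I_1=\{a\to o:a\ne o\},\qquad I_2=\{o\to a:a\ne o\}.$$

*Proof of Theorem 2.1.1(1).* Let $W=X$, fix $o\in X$, and order $X$ linearly. For $\eta\in2^k$ and $A=\{a_1<\dots<a_k\}$, put $\eta_A=\{a_i:\eta_i=1\}$. Let $O_\eta$ consist of all the pairs $(A,\eta_A)$. Let $F_\eta$ consist of those for which $\eta_A$ is not a trace of $H$ on $A$. Take the cells
$$K_1=\mathrm{Sol}(I_1,I_2),\qquad H=\mathrm{Sol}(F_\eta:\eta\in2^k),\qquad K_\eta=\mathrm{Sol}(F_\eta,O_\eta),$$
and complete all the rules named so far.

We check (S3) for $F_\eta$ and $O_\eta$ by extending any trace $\zeta_A\ne\eta_A$ to a member $f$ of $K_\eta$. Choose $i$ with $\zeta_i\ne\eta_i$, and put $a_0=-\infty$ and $a_{k+1}=+\infty$. Give $f$ the value $1-\eta_j$ on $(a_{j-1},a_j)$ for $j\le i$, and on $(a_j,a_{j+1})$ for $j\ge i$.

Suppose $b_1<\dots<b_k$ and $f(b_j)=\eta_j$ for all $j$. Induction from the left gives $b_j\ge a_j$ for $j\le i$. Induction from the right gives $b_j\le a_j$ for $j\ge i$. Then $b_i=a_i$, which is impossible. So $f\in K_\eta$.

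No cell other than $H$ realizes the alternating pattern $0101\dots01$ on $2k+2$ points. By F1 we may take $v=2k+d+2$. Here $r=8+8\cdot2^k$ and $s=8+7\cdot2^k$, so $u\le k+6$. Apply Proposition 2.3.1. ∎

*Proof of Theorem 2.1.1(2).* Let $W=(X\times[k])\sqcup Z\sqcup\{o\}$. Besides $I_1$ and $I_2$, use
$$I_3=\{o\to z:z\in Z\}\cup\{(x,1)\to(x,i):x\in X,\ i\ge2\},$$
$$I_4=\{(x,i)\to(x,1):x\in X,\ i\ge2\}.$$
For $z=((x_i,b_i))_{i\le k}\in\Phi$, put
$$A_z=\{(x_1,1),\dots,(x_k,k),z\},\qquad \eta_z=\{(x_i,i):b_i=1\}\cup\{z\},$$
and let $F=\{(A_z,\eta_z):z\in\Phi\}$. Let $\Gamma\subseteq[W]^2$ join $(x,i)$ to $(x',j)$ whenever $i\ne j$, and join each $z\in\Phi$ to the other points of $A_z$. Take the cells
$$\begin{aligned}
K_1&=\mathrm{Sol}(I_1,I_2,I_3,I_4)=\{\emptyset,W\},\\
K_2&=\mathrm{Sol}(I_1,I_3,I_4,F)=\{\emptyset\}\cup\{\hat h\cup\{o\}:h\in H\},\\
K_3&=\mathrm{Sol}(N(\Gamma^c))=\{\text{cliques of }\Gamma\}.
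\end{aligned}$$
The description of $K_2$ uses the $k$-locality of $H$.

Complete $I_1,\dots,I_4$ and $N(\Gamma^c)$, and give $F$ the reserve $K_3$. This class shatters exactly its own members, and the only cliques of size at least $k+1$ are the sets $A_z$. So (S2) holds for $F$. Every subset of $A_z$ other than $\eta_z$ is a clique satisfying $F$, which gives (S3).

Suppose the union of the cells shatters a set $E$ of at least $k+2$ points. Label three of its points $1$, including a nonadjacent pair, and label a fourth point $0$. Only sets of the form $\hat h\cup\{o\}$ fit these labels, so $|E|-4\le d$. We may therefore take $v=\max(k+1,d+4)$.

Now $r=21$, $s=18$ and $u=7$. Apply Proposition 2.3.1, and regard $o$ as one more point of $T$. ∎

## 3 Definability and D-maximal extensions

### 3.1 The statement

**Theorem 3.1.1.** *There is an absolute constant $c$ with the following property. Let $\mathcal C$ be a nonempty definable family of finite VC dimension $d$ on an infinite definable set $X$ in a structure $M$. The following are equivalent.*

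- *(a) $\mathrm{cl}(\mathcal C)$ is contained in a definable family.*
- *(b) $\mathcal C$ embeds definably in a definable D-maximal family $\mathcal K$.*

*When they hold, each of the following can be achieved with $\mathcal K$ not S-maximal.*

1. *The domain of $\mathcal K$ is a Cartesian power of $M$, and $\mathrm{VC}(\mathcal K)\le c(d+1)$.*
2. *If every definable family in $M$ has finite VC dimension and satisfies (a), the bound in (1) improves to $d+c$.*
3. *If $X$ has a definable linear order whose initial segments form a definable family, the domain can instead be $X\sqcup T$ with $T$ finite. In this case $\mathcal C$ lies in one section, and $\mathrm{VC}(\mathcal K)\le c(d+1)$.*

### 3.2 Definability of hulls

The first lemma is the majority argument of Moran and Yehudayoff [14], followed by compactness. Bays, Kaplan and Simon [2] use majority votes to study members of $k$-hulls for large $k$, under the name $k$-hypes.

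**Lemma 3.2.1.** *Let $\mathcal D\subseteq\mathcal P(X)$ have finite VC dimension. Suppose that for every measure $\mu$ some $g\in\mathcal D$ has $\mu(f\triangle g)\le1/4$. Then $f$ is the majority vote of $N$ members of $\mathrm{cl}(\mathcal D)$, where $N$ depends only on $\mathrm{VC}(\mathcal D)$.*

*Proof.* Fix a finite $X_0\subseteq X$. The minimax theorem gives a measure on $\mathcal D$ under which each set $\{g:g(x)\ne f(x)\}$, for $x\in X_0$, has measure at most $1/4$. By F1, the VC dimension of these sets is bounded in terms of $\mathrm{VC}(\mathcal D)$. By F2, there are $N$ members of $\mathcal D$ of which a strict majority agrees with $f$ at each point of $X_0$.

For each $X_0$ this is a closed condition on the compact space $\mathrm{cl}(\mathcal D)^N$. Hence one tuple works for all $X_0$. ∎

**Lemma 3.2.2.** *Under (a), the hull $\mathcal C^{(k)}$ is definable for some $k>d$ which depends only on $d$ and is $O(d+1)$. Under the hypothesis of (2), $\mathcal C^{(d+1)}$ is definable.*

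*Proof.* For sets in a definable family, membership in a given hull is a first-order condition on the parameter. So it suffices to place the hull inside some definable family.

For any $f$, the class $\{f\triangle g:g\in\mathcal C\}$ has dimension $d$. Take $k>d$ at least the size given by the first part of F2. If $f\in\mathcal C^{(k)}$ and $\mu$ is a measure, some $g\in\mathcal C$ agrees with $f$ on the corresponding set of points. Then $\mu(f\triangle g)\le1/4$. Lemma 3.2.1 and (a) prove the first assertion.

For the second we use the prediction method of [9]. Put $m=4d+1$, and fix an orientation as in F3 for every subset of $2^m$ of dimension at most $d$. For $\bar a\in X^m$, let $V(\bar a)\subseteq2^m$ be the $(d+1)$-hull of $\{g(\bar a):g\in\mathcal C\}$. Its dimension is at most $d$.

Given $i\le m$ and labeled points $(a_j,b_j)_{j\ne i}$, define a subset of $X$ as follows. To find its value at $x$, put $a_i=x$ and consider the two completions of $(b_j)_{j\ne i}$ to a vector in $2^m$.

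- If exactly one lies in $V(\bar a)$, take its $i$th coordinate.
- If both do, take the $i$th coordinate of the head of the edge joining them.
- If neither does, take $0$.

These subsets form a definable family $\mathcal D$, which has finite VC dimension by hypothesis.

Let $f\in\mathcal C^{(d+1)}$, so that $f(\bar a)\in V(\bar a)$ for every $\bar a$. The set defined from $(a_j,f(a_j))_{j\ne i}$ disagrees with $f$ at $a_i$ only if an edge leaves $f(\bar a)$ in direction $i$. This happens for at most $d$ values of $i$. Averaging over $i$ and over $\bar a\sim\mu^m$ gives $g\in\mathcal D$ with $\mu(f\triangle g)\le d/m<1/4$. Now apply Lemma 3.2.1, and use (a) for $\mathcal D$. ∎

*Proof of Theorem 3.1.1.* Assume (b). By Proposition 1.1.1, $\mathcal K$ is compact. So $\{\iota^{-1}(g):g\in\mathcal K\}$ is a closed definable family containing $\mathcal C$, which gives (a).

Assume (a), and let $H\supseteq\mathcal C$ be the appropriate definable hull from Lemma 3.2.2. It has dimension $d$ and is $k$-local, where we may increase $k$ to $2$ if necessary. Apply Theorem 2.1.1(2) with the least permitted $e$.

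The number of additional points does not depend on $Z$. We can therefore place $X\times[k]$, $\Phi$ and these points disjointly and definably in a power of $M$, and assign all unused points to $Z$. Every rule and cell in the construction is then definable. By Proposition 2.3.1(2), so is $\mathcal K$. The map $x\mapsto(x,1)$ is the required embedding. This proves (b), (1) and (2).

For (3), use Theorem 2.1.1(1) with the given order. The only additional point is the definability of the cells $K_\eta$. Their members alternate a bounded number of times, so they are bounded Boolean combinations of initial segments. Among such sets, satisfying $O_\eta$ is a first-order condition. ∎

### 3.3 Real and stable families

**Corollary 3.3.1.** *In an o-minimal expansion of the real field, every definable family $\mathcal C$ on $\mathbb R^m$ of VC dimension $d$ embeds definably in a definable family of dimension at most $d+c$ which is D-maximal and not S-maximal.*

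*With the bound $c(d+1)$ instead, finitely many new points suffice. If $\bigcup\mathcal C$ omits infinitely many points, then $\mathcal C$ is a subfamily of such a family on $\mathbb R^m$ itself, again with the bound $c(d+1)$.*

*Proof.* By F5, the hypothesis of Theorem 3.1.1(2) holds. A proper nonempty initial segment of the lexicographic order is given by comparing $(x_1,\dots,x_j)$, strictly or weakly, with a fixed tuple. So the hypothesis of (3) holds as well.

For the last assertion, recall that $|T|$ depends only on $d$. Choose $T$ among the omitted points and apply (3) to $\mathbb R^m\setminus T$. If $\mathcal C$ lies in the section at $t$, replace each $g\in\mathcal K$ by $g\triangle t$. This affects neither the dimension nor either kind of maximality. ∎

**Corollary 3.3.2.** *A formula $\varphi$ is stable in $\mathrm{Th}(M)$ if and only if, over some finite tuple $\bar a$ from $M$, the family $\mathcal C_\varphi$ embeds definably in a family $\mathcal C_\psi$ which is D-maximal in every model of $\mathrm{Th}(M,\bar a)$.*

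*One can take $\mathcal C_\psi$ not S-maximal. If the whole theory is stable, one can also take $\mathrm{VC}(\psi)\le\mathrm{VC}(\varphi)+c$.*

*Proof.* Suppose $\varphi$ is stable. By F4, the first part of Lemma 3.2.2 defines the hull by the same formula in every model. The same is true of the second part when the theory is stable. After naming the finitely many parameters used for coding, the class $\mathcal B$ is therefore uniformly defined, and Lemma 2.3.4 applies in every model.

Choose the finitely many additions to $\mathcal B$ in $M$. One sentence says that the resulting class has dimension $e$ and that no further set with $W$-part $\emptyset$ or $W$ can be added. This sentence holds in every model of $\mathrm{Th}(M,\bar a)$, and with Lemma 2.3.4 it gives D-maximality.

Conversely, the embedding property is first-order, so it holds in every model $M'$ of $\mathrm{Th}(M,\bar a)$. By the implication from (b) to (a), $|\mathrm{cl}(\mathcal C_\varphi)|\le|M'|$ in each of them. By F4, $\varphi$ is stable. ∎

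Modules are stable, so the search proposed in [11, Section 4.2.1] succeeds in every infinite module. The example can even be made to contain an embedded copy of any given definable family.

## 4 Two negative results

### 4.1 Finitely many new points may not suffice

The hypothesis on orders in Theorem 3.1.1(3) cannot simply be dropped, even in a stable theory.

**Proposition 4.1.1.** *Let $M$ be a pure equivalence relation with infinitely many classes, all infinite. No definable D-maximal class on $M\sqcup T$, with $T$ finite, has every equivalence class among its traces on $M$.*

*Proof.* Suppose $\mathcal K$ does. Some section, say at $t$, contains infinitely many equivalence classes. Since $\mathcal K$ is closed, $t\in\mathcal K$. Choose one such class $C$ containing none of the parameters which define $\mathcal K$. Every permutation of $C$, extended by the identity, preserves $\mathcal K$.

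Let $f\subseteq C$ and suppose $f\cup t\notin\mathcal K$. By D-maximality, there is a finite $A$ on which $(f\cup t)\cap A$ is the only trace missing from $\mathcal K$. This trace is invariant under the permutations of $A\cap C$, so it contains all or none of $A\cap C$. But then it is the trace of $C\cup t$ or of $t$, and both belong to $\mathcal K$.

Thus $f\cup t\in\mathcal K$ for every $f\subseteq C$, contradicting finite VC dimension. ∎

### 4.2 Recognizing finite D-maximal classes

The proof in [11] that D-maximality is not first-order uses unrealized types. Finite classes are always closed, yet the property remains hard to recognize.

**Theorem 4.2.1.** *Fix $e\ge\max(n_0,25)$. It is coNP-complete to decide whether a finite class of VC dimension $e$, given by its incidence matrix, is D-maximal.*

*Proof.* A set which can be added is a certificate of non-maximality, and it can be checked in polynomial time.

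For hardness, call $I=(X,\Phi,H)$ an *instance* if the following hold:

- $X$ is finite, $\Phi\subseteq(X\times2)^4$, and $|\Phi|\ge2$;
- $\emptyset\in H\subseteq\mathcal P(X)$ and $\mathrm{VC}(H)\le1$;
- every member of $H$ is a *solution*, meaning that it matches no tuple of $\Phi$.

Build $\mathcal B(I)$ from the system in the proof of Theorem 2.1.1(2), with $k=4$ and $Z=\Phi$. In states with cell $K_2$, however, allow only the $W$-parts $\emptyset$ and $\hat h\cup\{o\}$ for $h\in H$.

The verification of (S2) and (S3) did not use $K_2$, so Lemmas 2.3.2 and 2.3.3 still hold, with $v=5$. By the proof of Lemma 2.3.4, a new set which can be added has $W$-part $\emptyset$, $W$, or $\hat h\cup\{o\}$ for a solution $h\notin H$. The set $T$ is the same for all instances. Hence the sets of the first two kinds are indexed by a fixed finite set $\Lambda=2\times\mathcal P(T)$.

If $I'$ contains $I$ in all three components, every member of $\mathcal B(I)$ is a trace of a member of $\mathcal B(I')$. To see this, keep the $T$-part, replace $W$ and $\hat h$ by their counterparts in $I'$, and keep all other $W$-parts unchanged. The hypergraphs defining the cells for $I$ are induced from those for $I'$. The only new constraints which a reserve member could violate are implications out of $o$. Since $|\Phi|\ge2$, a set of at most two points containing $o$ already violates $I_2$ and $I_3$ in $I$.

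Choose $\mathcal A\subseteq\Lambda$ maximal such that $\mathrm{VC}(\mathcal B(I)\cup\mathcal A)=e$ for every instance $I$. For each $\alpha\in\Lambda\setminus\mathcal A$, choose an instance $(X_\alpha,\Phi_\alpha,H_\alpha)$ in which adding $\alpha$ as well raises the dimension. Take the sets $X_\alpha$ disjoint, and put
$$X_0=\bigcup_\alpha X_\alpha,\qquad H_0=\Big(\bigcup_\alpha H_\alpha\Big)^{(4)}.$$
Let $\Phi_0$ consist of all tuples over $X_0$ matched by no member of $H_0$. Then $\mathrm{VC}(H_0)\le1$, each $\Phi_\alpha$ lies in $\Phi_0$, and the solutions of $\Phi_0$ are exactly the members of $H_0$. These data depend only on $e$.

Given a 3-CNF formula, let $X_1$ consist of its variables and a new point $w$. Put $X=X_0\sqcup X_1$. Obtain $\Phi$ from $\Phi_0$ by adding tuples which express the following:

- a solution does not meet both $X_0$ and $X_1$;
- each variable implies $w$;
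- $w$ implies each clause.

The solutions outside $H_0$ are exactly the satisfying assignments with $w$ adjoined. The class
$$\mathcal K=\mathcal B(X,\Phi,H_0)\cup\mathcal A$$
has dimension $e$ and can be written down in polynomial time.

If the formula is unsatisfiable, the only candidates for addition are indexed by $\Lambda\setminus\mathcal A$, and the chosen instances exclude them all. So $\mathcal K$ is D-maximal. If there is a solution $h\notin H_0$, then $(X,\Phi,H_0\cup\{h\})$ is an instance. By the choice of $\mathcal A$, it gives a proper extension of $\mathcal K$ of dimension $e$. ∎

## 5 Conclusion

Once the domain and dimension may grow, the topological obstruction of [11] is the only obstruction to a definable D-maximal extension. Every stable family and every semialgebraic family has one.

### 5.1 Open problems

We have not determined the least additive constant in Theorem 3.1.1(2), or the least dimension for which Theorem 4.2.1 holds. We also leave open whether every semialgebraic family on $\mathbb R^m$ is a subfamily of a semialgebraic D-maximal family on $\mathbb R^m$ of some larger dimension. Corollary 3.3.1 proves this when infinitely many points lie outside all members of the family.

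## References

1. N. Alon and J. Spencer, *The Probabilistic Method*, Wiley, Chapter 5.
2. M. Bays, I. Kaplan and P. Simon, Density of compressible types and some consequences, arXiv:2107.05197.
3. Z. Chase, B. Chornomaz, S. Hanneke, S. Moran and A. Yehudayoff, Dual VC dimension obstructs sample compression by embeddings, *COLT*, 2024.
4. H. Chase and J. Freitag, Bounds in query learning, *COLT*, 2020.
5. L. van den Dries, Limit sets in o-minimal structures, in *O-minimal Structures (Lisbon 2003)*, Cuvillier, 2005.
6. R. M. Dudley, *Uniform Central Limit Theorems*, Cambridge University Press, 1999.
7. S. Floyd and M. Warmuth, Sample compression, learnability, and the Vapnik–Chervonenkis dimension, *Machine Learning* 21 (1995).
8. N. Frankl, S. Kiselev, A. Kupavskii and B. Patkós, VC-saturated set systems, arXiv:2005.12545.
9. D. Haussler, N. Littlestone and M. Warmuth, Predicting {0,1}-functions on randomly drawn points, *Information and Computation* 115 (1994).
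10. D. Haussler and E. Welzl, ε-nets and simplex range queries, *Discrete & Computational Geometry* 2 (1987).
11. H. R. Johnson, *Definable Families of Finite Vapnik Chervonenkis Dimension*, Ph.D. thesis, University of Maryland, 2008.
12. H. R. Johnson, Maximum VC families, arXiv:1106.0077.
13. M. C. Laskowski, Vapnik–Chervonenkis classes of definable sets, *Journal of the London Mathematical Society* 45 (1992).
14. S. Moran and A. Yehudayoff, Sample compression schemes for VC classes, *Journal of the ACM* 63 (2016).
15. S. Shelah, *Classification Theory*, second edition, North-Holland, 1990.
16. V. Vapnik and A. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory of Probability and its Applications* 16 (1971).
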